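# Sparse sets of pseudocontractive powers and similarity to a contraction in Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask which powers of a bounded linear operator $T$ on a Hilbert space need to be pseudocontractive in order that $T$ be nonexpansive for an equivalent inner product. To any family of inequalities $\operatorname{Re}(uT^m)\le kI$, with $|u|=1$ and $k\ge1$, we attach an explicit series of functions on the unit circle. If the series converges uniformly, every operator satisfying the inequalities is similar to a contraction. If it diverges on a set of positive measure, some such operator is not.

The inequalities $\operatorname{Re}T^m\le I$, imposed along the positive values of a nonconstant integer polynomial with positive leading coefficient, force similarity exactly when the polynomial has a root modulo every positive integer. Along the shifted primes $p+a$ they do so exactly when $a=\pm1$. A suitable set with $O(\log^2N(\log\log N)^3)$ exponents up to $N$ is enough, while no set with $O(\log^2N)$ exponents is. For arbitrary bounds $k_m\ge1$ on the numerical radii of powers, our criterion is necessary and sufficient.

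**Keywords** Asymptotically pseudocontractive mappings · Similarity to a contraction · Numerical range · Intersective polynomials · Hilbert spaces

**Mathematics Subject Classification (2020)** 47H09 · 47A12 · 47A20 · 11J54

## 1 Introduction

Let $H$ be a Hilbert space with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$, and let $T$ map a subset of $H$ into itself. One says that $T$ is *nonexpansive* if $\|Tx-Ty\|\le\|x-y\|$ for all $x,y$, and *uniformly Lipschitzian* if its iterates have a common Lipschitz constant.

One says that $T$ is *asymptotically pseudocontractive* if there are numbers $k_m\ge1$, tending to $1$, such that

$$\operatorname{Re}\langle T^mx-T^my,x-y\rangle\le k_m\|x-y\|^2$$

for all $x,y$ and $m\ge1$. The prefix *quasi* means that $T$ has fixed points and that $y$ is restricted to them.

A bounded linear operator $T$ is *similar to a contraction* if it is nonexpansive for some equivalent inner product. It is *power bounded* if $\sup_m\|T^m\|<\infty$. It is *polynomially bounded* if $\|P(T)\|\le C\max_{|z|=1}|P(z)|$ for all polynomials $P$. Similarity to a contraction implies both properties. The *numerical radius* is $w(T)=\sup_{\|x\|=1}|\langle Tx,x\rangle|$.

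*Remark 1.1* For a continuous affine mapping of $H$ with a fixed point, the quasi and the ordinary notions coincide. Both say that the linear part satisfies

$$\operatorname{Re}\langle T^mx,x\rangle\le k_m\|x\|^2\qquad(x\in H).\tag{1.1}$$

We abbreviate this to $\operatorname{Re}T^m\le k_mI$.

*Remark 1.2* We use complex scalars. The similarity statements about (1.1) also hold over the reals. For the positive results one complexifies. A complex counterexample remains one over the reals, because a real inner product can be averaged over the unimodular scalars.

*Example 1.1* Let $T=\begin{pmatrix}-1/3&8/3\\0&-1/3\end{pmatrix}$. The largest eigenvalue of $\operatorname{Re}T^m$ is $(4m+(-1)^m)3^{-m}\le1$. Thus all powers of $T$ are pseudocontractive, although $w(T)=5/3$.

Schu [2] introduced asymptotically pseudocontractive mappings as an enlargement of the class of Goebel and Kirk [1]. Zhou [3], Zhou and Su [4], and Gao, Ma and Zhou [5] approximated their fixed points by hybrid projection methods. These methods assume a uniform Lipschitz constant and evaluate higher and higher powers. For a linear mapping that is similar to a contraction, the assumption is automatic and the powers are unnecessary.

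Deciding similarity to a contraction is a classical problem. Power boundedness is not sufficient, by Foguel [6], whose example is not polynomially bounded [7]. Polynomial boundedness is not sufficient either, by Pisier [8]. Paulsen characterized similarity by matrix polynomials (see [9]). Concrete sufficient conditions include spectral radius less than one [10], the condition $w(T)\le1$ (Berger, Sz.-Nagy and Foias; see [11]), and the conditions in [12, 13].

Recently, Chalmoukis, Tsikalas and Yakubovich [14] studied the related situation in which the Kreiss resolvent constant tends to one at the circle. They showed that this alone does not give power boundedness. Lower bounds on $\operatorname{Re}T^m$ were studied by DePrima and Richard [15] and by Shiu [16]. The effect on eigenvalues of norm bounds along sparse sets of exponents was studied by Badea and Grivaux [17].

This leads to the following question. *For which sets of exponents $m$, and which constants $k_m$, does (1.1) force similarity to a contraction?*

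We treat a more general problem. A *constraint* is a triple $c=(m,u,k)$, where $m\ge1$ is an integer, $|u|=1$ and $k\ge1$. An operator $T$ satisfies $c$ if $\operatorname{Re}(uT^m)\le kI$. A nonempty family $\mathcal C$ of constraints *forces similarity* if every bounded Hilbert space operator satisfying all of them is similar to a contraction. For $\zeta$ on the unit circle $\mathbb T$ and $n\ge1$, put

$$d_c(\zeta)=k-\operatorname{Re}(u\zeta^m),\qquad b_n(\zeta)=\inf_{c\in\mathcal C}\Big(\frac{d_c(\zeta)}m+\frac m{n^2}\Big).\tag{1.2}$$

Our main results are the implications

$$\sum_nb_n\text{ converges uniformly}\ \Longrightarrow\ \mathcal C\text{ forces similarity}\ \Longrightarrow\ \sum_nb_n<\infty\text{ almost everywhere}.$$

No power boundedness is assumed.

In Section 4 we answer the question completely for polynomial and shifted prime exponents with nonincreasing $k_m$. For example, $\operatorname{Re}T^{n^2}\le I$ for all $n$ forces similarity, while $\operatorname{Re}T^{n^2+1}\le I$ for all $n$ does not. The arithmetic condition is the one that governs differences in dense sets of integers, by Kamae and Mendès France [18] and Sárközy [19]. For $k_m=1$ we also determine how thin the set of exponents can be, up to a power of $\log\log N$.

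## 2 Preliminaries

Integrals over $\mathbb T$ use normalized arc length unless another measure is named. In Sections 2 and 3, $C$ denotes an absolute constant that may change from line to line.

For a polynomial $\Theta(z)=\sum_l\Theta_lz^l$ with square matrix coefficients, let $\|\Theta\|_\infty=\max_{\mathbb T}\|\Theta\|$. The operator $\Theta(T)=\sum_l\Theta_l\otimes T^l$ acts on columns of vectors. Operators are applied to columns entrywise, and quadratic forms are summed over the entries.

**Lemma 2.1** [9, Chapter 9] *If $\|\Theta(T)\|\le K\|\Theta\|_\infty$ for all matrix polynomials, then $T$ is a contraction for a Hilbert norm $\|\cdot\|_*$ satisfying $\|x\|\le\|x\|_*\le K\|x\|$.*

**Lemma 2.2** [11] *Let $T$ be a contraction on $H$. Then $\|\Theta(T)\|\le\|\Theta\|_\infty$ for all matrix polynomials. Moreover, there is an isometry $V$ on a Hilbert space $Y\supset H$ such that $\pi V=T\pi$, where $\pi$ is the orthogonal projection onto $H$. The isometry $V$ extends to a unitary operator on a larger space.*

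The next lemma is a finite form of the interpolation theorem of Katsoulis, Moore and Trent. We include a proof.

**Lemma 2.3** [20] *Let $A:Y\to\mathcal A$ and $B:Y\to\mathcal B$ be bounded operators between Hilbert spaces. Let $P_0\ge\dots\ge P_L$ and $I=Q_0\ge\dots\ge Q_L$ be orthogonal projections on $\mathcal A$ and $\mathcal B$, respectively. Suppose that $\|Q_nBy\|\le\|P_nAy\|$ for all $n,y$. Then there is a contraction $\Lambda$ with $\Lambda A=B$ and $Q_n\Lambda=Q_n\Lambda P_n$ for all $n$.*

*Proof* The rule $P_nAy\mapsto Q_nBy$ defines a contraction $\Gamma_n$ on $\overline{P_nAY}$. We extend these to contractions $\Lambda_n:P_n\mathcal A\to Q_n\mathcal B$ by downward induction.

Extend $\Gamma_L$ by zero on the orthogonal complement. Given $\Lambda_{n+1}$, the contraction $\Lambda_{n+1}P_{n+1}$ agrees with $Q_{n+1}\Gamma_n$ on $\overline{P_nAY}$. Parrott's theorem [21] states that a contractive row and a contractive column of a $2\times2$ operator matrix, agreeing in their common entry, can be completed to a contraction. Hence $\Gamma_n$ has a contractive extension $\Lambda_n$ with $Q_{n+1}\Lambda_n=\Lambda_{n+1}P_{n+1}$. Take $\Lambda=\Lambda_0P_0$. □

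**Lemma 2.4** *We have $n^{-2}\le b_n$ and $b_{n+1}\le b_n$. For $\zeta,\lambda\in\mathbb T$,*

$$b_n(\zeta)\le(1+n|\zeta-\lambda|)^2\,b_n(\lambda).\tag{2.1}$$

*The same inequality holds for each function $d_c/m+m/n^2$. In particular, $b_n$ is continuous.*

*Proof* Only (2.1) needs an argument. The number $d_c(\zeta)/m+m/n^2$ is the squared length of the vector

$$\Big(\sqrt{(k-1)/m},\ (1-u\zeta^m)/\sqrt{2m},\ \sqrt m/n\Big).$$

Replacing $\zeta$ by $\lambda$ moves this vector by at most $\sqrt m\,|\zeta-\lambda|$, which is $n|\zeta-\lambda|$ times its last coordinate. This proves the inequality for each $c$, and we take infima. □

For a matrix polynomial, write $\Theta^{[n]}(z)=\sum_{l>n}\Theta_lz^{l-1-n}$. We need a classical strong summability estimate.

**Lemma 2.5** *If $\|\Theta\|_\infty\le1$, $\zeta\in\mathbb T$ and $e_0\ge e_1\ge\dots\ge0$, then*

$$\sum_{n\ge0}e_n\,\Theta^{[n]}(\zeta)^*\Theta^{[n]}(\zeta)\le11\Big(\sum_{n\ge0}e_n\Big)I.$$

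*Proof* We have $\sum_n\Theta^{[n]}(\zeta)z^n=(\Theta(\zeta)-\Theta(z))/(\zeta-z)$. For a unit vector $v$, Parseval's identity on $|z|=r<1$ gives

$$\sum_nr^{2n}\|\Theta^{[n]}(\zeta)v\|^2\le\frac4{1-r^2}.$$

Taking $r^2=N/(N+1)$, we obtain $\sum_{n\le N}\|\Theta^{[n]}(\zeta)v\|^2\le11(N+1)$ for all $N\ge0$. Abel summation finishes the proof. □

The following lemma is a von Neumann inequality with an error term.

**Lemma 2.6** *Let $V$ be a bounded operator on a Hilbert space $Y$. Let $(F_n)_{n\ge0}$ and $(E_n)_{n\ge0}$ be nonincreasing sequences of bounded nonnegative quadratic forms such that*

$$F_n(Vy)\le F_{n+1}(y)+E_n(y)\qquad(y\in Y,\ n\ge0).$$

*If $\|\Theta\|_\infty\le1$, then every column $y$ satisfies*

$$F_0(\Theta(V)y)^{1/2}\le F_0(y)^{1/2}+\Big(\sum_{n\ge0}E_n(\Theta^{[n]}(V)y)\Big)^{1/2}.$$

*Proof* Take $L\ge\max(1,\deg\Theta)$. Let $Q_n$ be the projection of $Y^{L+1}$ onto the coordinates $n,\dots,L$. Taking square roots of successive differences, we find $J,R:Y\to Y^{L+1}$ with

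$$\|Q_nJy\|^2=F_n(y),\qquad\|Q_nRy\|^2=E_n(y)\qquad(0\le n\le L).$$

Apply Lemma 2.3 with $Ay=(Jy,Ry)$, $B=JV$ and $P_n=Q_{\min(n+1,L)}\oplus Q_n$. It gives a row contraction $[\Gamma\ \ \Delta]$ such that

$$JV=\Gamma J+\Delta R,\qquad Q_n\Gamma=Q_n\Gamma Q_{n+1}\quad(n<L),\qquad Q_n\Delta=Q_n\Delta Q_n.$$

By induction, $\Gamma^n=\Gamma^nQ_n$ for $n\le L$. Hence $\Gamma^n\Delta=\Gamma^n\Delta Q_n$. Iterating the first identity, we obtain

$$J\Theta(V)=\Theta(\Gamma)J+\sum_{n=0}^{L-1}\Gamma^n\Delta\,Q_nR\,\Theta^{[n]}(V).$$

Here $\|\Theta(\Gamma)\|\le1$ by Lemma 2.2. The row $[\Delta\ \ \Gamma\Delta\ \ \Gamma^2\Delta\ \cdots]$ is a contraction, because $\Delta\Delta^*\le I-\Gamma\Gamma^*$. The assertion follows. □

Fix a smooth function $\omega\ge0$ with compact support in $(0,1/2)$, integral $1$ and smooth square root. Put $\varphi=\omega*\omega$. The last lemma lets us use a different constraint at each frequency.

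**Lemma 2.7** *Let $U$ be unitary, $Y$ a closed invariant subspace and $V=U|_Y$. Let $p$ be a quadratic form on $Y$ with $0\le p(y)\le\|y\|^2$ and*

$$p(V^my)\le p(y)+2\langle d_c(U)y,y\rangle\qquad(y\in Y,\ c=(m,u,k)\in\mathcal C).\tag{2.2}$$

*Put $A_n(y)=\int\varphi(t)\,p(V^{\lfloor nt\rfloor}y)\,dt$ for $n\ge0$. There is an absolute constant $C_1\ge1$ such that, for $n\ge1$,*

$$A_{n+1}(y)\le A_n(y)+C_1\langle b_n(U)y,y\rangle,\qquad A_n(Vy)\le A_{n+1}(y)+C_1\langle b_n(U)y,y\rangle.$$

*Proof* Let $\eta(t)$ be either $2t\omega(t)$ or $(1-2t)\omega(t)$. Then $\eta\ge0$, and $\eta*\omega$ equals $t\varphi$ or $(1-t)\varphi$, respectively.

**Step 1** Show that, for $v\in Y$ and $c\in\mathcal C$,

$$\frac1{n^2}\sum_{s\ge0}\eta'(s/n)\,p(V^sv)\ge-C\Big\langle\Big(\frac{d_c(U)}m+\frac m{n^2}\Big)v,v\Big\rangle.\tag{2.3}$$

Apply (2.2) to $V^sv$, multiply by $\eta(s/n)/(nm)$ and sum. This gives

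$$\sum_{s\ge0}\frac{\eta(s/n)-\eta((s-m)/n)}{nm}\,p(V^sv)\ge-\frac Cm\langle d_c(U)v,v\rangle.$$

The coefficient on the left is the mean of $n^{-2}\eta'(s/n-t)$ over $0\le t\le m/n$. Also, $\sum_s|\eta'(s/n-t)-\eta'(s/n)|\le Cnt$. Replacing the coefficient by $n^{-2}\eta'(s/n)$ therefore changes the sum by at most $Cmn^{-2}\|v\|^2$.

**Step 2** Show that

$$\frac1{n^2}\sum_{l\ge0}(\eta*\omega)'(l/n)\,p(V^ly)\ge-C\langle b_n(U)y,y\rangle.\tag{2.4}$$

Put $\Psi(z)=n^{-1/2}\sum_l\sqrt{\omega(l/n)}\,z^l$. Three summations by parts give

$$|\Psi(\zeta)|^2\le Cn(1+n|1-\zeta|)^{-6}\qquad(\zeta\in\mathbb T).$$

For $\lambda\in\mathbb T$, apply (2.3) to $y_\lambda=\Psi(\bar\lambda V)y$, with a constraint attaining $b_n(\lambda)$ within a factor $2$. Two applications of Lemma 2.4 show that this constraint satisfies

$$\frac{d_c(\zeta)}m+\frac m{n^2}\le2(1+n|\zeta-\lambda|)^4b_n(\zeta).$$

If $\mu$ is the spectral measure of $y$ for $U$, it follows that

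$$\frac1{n^2}\sum_s\eta'(s/n)\,p(V^sy_\lambda)\ge-C\int\frac{n\,b_n(\zeta)}{(1+n|\zeta-\lambda|)^2}\,d\mu(\zeta).$$

Integrating in $\lambda$ gives

$$\frac1{n^3}\sum_{s,l}\eta'(s/n)\,\omega(l/n)\,p(V^{s+l}y)\ge-C\langle b_n(U)y,y\rangle.$$

Finally, $n^{-1}\sum_{s+l=j}\eta'(s/n)\omega(l/n)=(\eta*\omega)'(j/n)+O(1/n)$, and only $O(n)$ values of $j$ occur. The total error is $O(n^{-2})\|y\|^2$. It is absorbed because $b_n\ge n^{-2}$.

**Step 3** Show the two asserted inequalities.

We have $A_n(y)=\sum_l\alpha_n(l)p(V^ly)$, where $\alpha_n(l)=\int_l^{l+1}n^{-1}\varphi(s/n)\,ds$. The second derivatives of $(n,s)\mapsto n^{-1}\varphi(s/n)$ are $O(n^{-3})$. Hence

$$\begin{aligned}\alpha_n(l)-\alpha_{n+1}(l)&=n^{-2}(t\varphi)'(l/n)+O(n^{-3}),\\ \alpha_{n+1}(l)-\alpha_n(l-1)&=n^{-2}((1-t)\varphi)'(l/n)+O(n^{-3}).\end{aligned}$$

Again only $O(n)$ indices occur. Apply (2.4) with the two choices of $\eta$. □

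## 3 Main results

**Theorem 3.1** *Let $\mathcal C$ be a nonempty family of constraints for which $\sum_nb_n$ converges uniformly on $\mathbb T$. Then every bounded operator $T$ satisfying $\mathcal C$ is similar to a contraction.*

*Proof* Since $b_n$ is nonincreasing, $Nb_N\to0$ uniformly. We can therefore fix $N$ so large that the functions $e_n=C_1b_{\max(n,N)}$ satisfy

$$\sum_{n\ge0}e_n(\zeta)\le\frac1{144}\qquad(\zeta\in\mathbb T).\tag{3.1}$$

**Step 1** Show that the spectral radius of $T$ is at most $1$.

Otherwise $T$ has an approximate eigenvalue $\rho\zeta$ with $\rho>1$ and $\zeta\in\mathbb T$. Every constraint gives $\rho^m\operatorname{Re}(u\zeta^m)\le k$, and hence $\rho^m(1-d_c(\zeta))\le1+d_c(\zeta)$. Thus $d_c(\zeta)\ge\delta:=(\rho-1)/(\rho+1)$ for all $c$. This gives $b_n(\zeta)\ge2\sqrt\delta/n$, contradicting convergence.

**Step 2** Show that we may assume $\|T\|^2\le1+N^{-2}$.

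By Step 1, the formula $\sum_{l\ge0}(1+N^{-2})^{-l}\langle T^lx,T^ly\rangle$ defines an equivalent inner product. This is Rota's construction [10], and it gives the required norm bound. The constraints remain valid in the new inner product, as one sees by applying them to each $T^lx$.

**Step 3** Show that Lemma 2.7 applies to a lifting of $rT$, where $0<r<1$.

The operator $rT$ also satisfies $\mathcal C$. Let $K$ be the supremum of $\|\Theta(rT)\|$ over all matrix polynomials with $\|\Theta\|_\infty\le1$. Then $K\le\sum_lr^l\|T^l\|<\infty$.

Take the norm $\|\cdot\|_*$ given by Lemma 2.1 for $rT$. Then take $Y,V,\pi$ and a unitary extension $U$ from Lemma 2.2. Denote the norm of $Y$ by $\|\cdot\|_*$ as well, and put $p(y)=\|\pi y\|^2\le\|y\|_*^2$.

For $x=\pi y$ and $c\in\mathcal C$, expansion of the last square below gives

$$\|(rT)^mx\|^2\le\|x\|^2+2(k-1)\|x\|^2+\|x-u(rT)^mx\|^2.$$

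The last two terms total at most

$$2(k-1)\|y\|_*^2+\|y-uV^my\|_*^2=2\langle d_c(U)y,y\rangle_*.$$

So (2.2) holds.

**Step 4** Show that $K\le2$.

Write $e_n[y]=\langle e_n(U)y,y\rangle_*$. For all $n\ge0$ we have

$$A_{n+1}(y)\le A_n(y)+e_n[y],\qquad A_n(Vy)\le A_{n+1}(y)+e_n[y].\tag{3.2}$$

For $n\ge N$ this is Lemma 2.7. For $n<N$ it follows from $p(Vy)\le p(y)+N^{-2}\|y\|_*^2$, because $e_n\ge N^{-2}$ and $\lfloor(n+1)t\rfloor-\lfloor nt\rfloor\in\{0,1\}$ when $0<t<1$.

Define

$$F_n(y)=A_n(y)+\sum_{j\ge n}e_j[y],\qquad E_n(y)=2e_n[y].$$

Since $e_j[Vy]=e_j[y]$, (3.2) gives all the hypotheses of Lemma 2.6.

Let $\|\Theta\|_\infty\le1$, and let $x$ be a column with entries in $H\subset Y$. We have $A_0=p$, so $F_0(x)\le\|x\|^2+\|x\|_*^2/144$. By Lemma 2.5, (3.1) and the spectral theorem,

$$\sum_nE_n(\Theta^{[n]}(V)x)\le\frac{22}{144}\|x\|_*^2.$$

Lemma 2.6 now yields

$$\|\Theta(rT)x\|\le F_0(\Theta(V)x)^{1/2}\le\|x\|+\frac{1+\sqrt{22}}{12}\|x\|_*\le\Big(1+\frac K2\Big)\|x\|.$$

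Thus $K\le1+K/2$, that is, $K\le2$.

**Step 5** Show that $T$ is similar to a contraction.

Letting $r\to1$ gives $\|\Theta(T)\|\le2\|\Theta\|_\infty$. Apply Lemma 2.1. □

The converse uses a variant of Foguel's operator [6]. We renorm the shift so that its orbits grow slowly, at the rate that the constraints allow at each frequency. The accumulated growth is then lost abruptly, and this loss compensates for the off-diagonal entry.

**Theorem 3.2** *Let $\mathcal C$ be a nonempty family of constraints for which $\sum_nb_n=\infty$ on a subset of $\mathbb T$ of positive measure. Then there is a power bounded operator that satisfies $\mathcal C$ and is not polynomially bounded. In particular, $\mathcal C$ does not force similarity.*

*Proof* Put $\beta_i=\min(1,2^ib_{2^i})$. By condensation, $\sum_i\beta_i=\infty$ on a set of measure $2\kappa>0$. Choose finite integer intervals $I_1,I_2,\dots$ such that

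- $\min I_1\ge10$ and $\min I_{j+1}\ge\max I_j+10$;
- $\sum_{i\in I_j}\beta_i\ge1$ on a set of measure at least $\kappa$.

Put $n_j=2^{1+\max I_j}$.

**Step 1** Show that there are real trigonometric polynomials $g_i$, for $i\in\bigcup_jI_j$, such that

$$\deg g_i\le2^{i-1},\qquad g_i^2\le\beta_i,\qquad G_j:=\sum_{i\in I_j}g_i^2\le1,\qquad\inf_j\int G_j>0.\tag{3.3}$$

For $i\in I_j$, let $s_i=1+\sum_{l\in I_j,\,l\le i}\beta_l$ and $a_i=\sqrt{\beta_i}/s_i$. Since $a_i^2\le(s_i-\beta_i)^{-1}-s_i^{-1}$, telescoping gives $\sum_{I_j}a_i^2\le1$. Wherever $\sum_{I_j}\beta_i\ge1$, summing up to the first index with $s_i\ge2$ gives $\sum_{I_j}a_i^2\ge1/9$.

By (2.1), $\sqrt{\beta_i(\zeta)}\le(1+2^i|\zeta-\lambda|)\sqrt{\beta_i(\lambda)}$. Hence $\beta_i$ is $2^{i+1}$-Lipschitz and $s_i$ is $2^{i+2}$-Lipschitz. Consequently,

$$a_i(\zeta)\le4(1+2^i|\zeta-\lambda|)^2a_i(\lambda).$$

Let $K_i$ be the Jackson kernel, namely $(\sin(2^{i-3}t)/\sin(t/2))^4$ normalized to have integral $1$. Its degree is less than $2^{i-1}$, and $\int K_i(\lambda)(1+2^i|1-\lambda|)^2\,d\lambda\le C$. Using Jensen's inequality for the lower bound, we obtain $C^{-1}a_i\le K_i*a_i\le Ca_i$. We take for $g_i$ a small absolute multiple of $K_i*a_i$.

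**Step 2** Construct a power bounded operator $T$.

For $f$ in the Hardy space $H^2$, let $f_i(n)$, $n\in\mathbb Z$, be the Fourier coefficients of $g_if$. If $i\in I_j$, then $f_i(n)=0$ for $n<-n_j/4$.

Let $v_i(n)$ equal $0$ for $n\le2^i$, equal $1$ for $n\ge2^{i+1}$, and be linear in between. For $i\in I_j$, put $w_i=v_i-\mathbf 1_{(n_j,\infty)}$. With an absolute constant $\tau>0$ to be chosen, define

$$[f,h]=\langle f,h\rangle_{H^2}+\tau\sum_j\sum_{i\in I_j}\sum_nw_i(n)f_i(n)\overline{h_i(n)}.$$

Different values of $j$ involve disjoint sets of coefficients of $f$. Since $G_j\le1$, we get $\|f\|_2^2\le[f,f]\le(1+\tau)\|f\|_2^2$. Let $\mathcal H$ be $H^2$ with this inner product, and let $Z$ be multiplication by $z$.

Consider the bilinear forms

$$X(f,h)=\tau\sum_j\sum_{i\in I_j}f_i(n_j)h_i(n_j),\qquad X_m(f,h)=\sum_{l=0}^{m-1}X(z^lf,z^{m-1-l}h).$$

The $j$th part of $X_m$ pairs $f_i(n)$ with $h_i(n')$, where $n+n'=2n_j+1-m$ and $n,n'\le n_j$. It vanishes if $m>3n_j$. Therefore

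$$|X_m(f,h)|\le\tau\sqrt{D_m(f)D_m(h)},\qquad D_m(f)=\sum_{j:\,3n_j\ge m}\ \sum_{i\in I_j}\ \sum_{n_j-m<n\le n_j}|f_i(n)|^2.\tag{3.4}$$

The terms with $n_j\ge4m$ involve disjoint sets of coefficients of $f$, and at most one other $j$ occurs. Thus $D_m(f)\le2\|f\|_2^2$.

Let $\mathcal H'$ be the dual Hilbert space. On $\mathcal H'\oplus\mathcal H$ define

$$T(\ell,f)=(\ell\circ Z+X(f,\cdot),\,Zf).$$

Then $T^m(\ell,f)=(\ell\circ Z^m+X_m(f,\cdot),Z^mf)$, so $T$ is power bounded. Every $\ell$ has the form $[\,\cdot\,,h]$, and for $x=(\ell,f)$ we have

$$\|x\|^2=[h,h]+[f,f],\qquad\langle T^mx,x\rangle=[z^mh,h]+X_m(f,h)+[z^mf,f].\tag{3.5}$$

**Step 3** Show that $T$ satisfies each $c=(m,u,k)\in\mathcal C$.

Put

$$\mathcal E(f)=\int d_c|f|^2=(k-1)\|f\|_2^2+\tfrac12\|(1-uz^m)f\|_2^2.$$

Expanding $[(1-uz^m)f,(1-uz^m)f]$ gives

$$2\operatorname{Re}(u[z^mf,f])-2k[f,f]\le[z^mf,z^mf]-[f,f]-2\mathcal E(f).$$

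By (3.4) and (3.5), it suffices to prove

$$[z^mf,z^mf]-[f,f]+\tau D_m(f)\le C\tau\,\mathcal E(f)\tag{3.6}$$

and then take $\tau\le2/C$.

We have

$$[z^mf,z^mf]-[f,f]=\tau\sum_{j}\sum_{i\in I_j}\sum_n(w_i(n+m)-w_i(n))|f_i(n)|^2.$$

If $3n_j<m$, then $w_i(n+m)f_i(n)=0$ for every $n$, so the $j$th part is nonpositive. For the other values of $j$, the indicator terms cancel $\tau D_m(f)$. The left side of (3.6) is therefore at most $\tau\sum_{j:\,3n_j\ge m}\sum_{i\in I_j}\Sigma_i$, where

$$\Sigma_i=\sum_n(v_i(n+m)-v_i(n))|f_i(n)|^2.$$

The discrete Hardy inequality, applied in each residue class modulo $m$, gives

$$\sum_{n\ge0}\frac{|\hat f(n)|^2}{(1+n/m)^2}\le4\|(1-uz^m)f\|_2^2\le8\mathcal E(f).\tag{3.7}$$

First consider the indices in our sum with $2^i<16m$. They lie in a single interval $I_j$, and $\Sigma_i$ involves only the coefficients $\hat f(n)$ with $n<40m$. Since $G_j\le1$, their total is at most $\sum_{n<40m}|\hat f(n)|^2\le C\mathcal E(f)$.

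Now let $2^i\ge16m$. Then $0\le v_i(n+m)-v_i(n)\le m2^{-i}$, and $\Sigma_i$ involves only the coefficients $\hat f(n)$ with $2^{i-2}\le n\le2^{i+2}$. Fix a Lipschitz function $0\le\chi\le1$, supported in $[1/8,8]$ and equal to $1$ on $[1/4,4]$. Put $f^{(i)}=\sum_n\chi(2^{-i}n)\hat f(n)z^n$. By (3.3) and (1.2),

$$\Sigma_i\le m2^{-i}\|g_if^{(i)}\|_2^2\le\mathcal E(f^{(i)})+m^24^{-i}\|f^{(i)}\|_2^2.$$

The $n$th coefficient of $(1-uz^m)f^{(i)}$ equals

$$\chi(2^{-i}(n-m))\big(\hat f(n)-u\hat f(n-m)\big)+\big(\chi(2^{-i}n)-\chi(2^{-i}(n-m))\big)\hat f(n).$$

Its second term has modulus at most $Cm2^{-i}|\hat f(n)|$. All these terms vanish outside $2^{i-3}\le n\le2^{i+4}$. These ranges have bounded overlap, and $m2^{-i}\le C(1+n/m)^{-1}$ on them. Summing over $i$ and using (3.7) proves (3.6).

**Step 4** Show that $T$ is not polynomially bounded.

The numbers $X_m(1,1)$, with $X_0=0$, are matrix coefficients of $T^m$ for two fixed vectors. Since $\deg g_i\le n_j/4$ for $i\in I_j$, the sums defining them are full convolutions:

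$$X_m(1,1)=\tau\sum_j\widehat{G_j}(2n_j+1-m).$$

If $T$ were polynomially bounded, the Hahn–Banach theorem would give a complex measure $\mu$ on $\mathbb T$ with $\int\zeta^md\mu=X_m(1,1)$ for all $m\ge0$.

We use Helson's translation argument [22]. Let $\nu$ be a weak-star subsequential limit of $\zeta^{2n_j+1}\mu$. By the Riemann–Lebesgue lemma, $|\nu|$ is dominated by the singular part of $|\mu|$. So $\nu$ is singular. On the other hand, comparison of Fourier coefficients shows that $\nu$ is the weak-star limit of $\tau G_j\,d\zeta$ along the same subsequence. By (3.3), it has a bounded density and positive mass. This is a contradiction. □

Almost everywhere convergence cannot detect an obstruction at a single point. The next theorem supplies such an obstruction. It uses multipliers on a conditional basis, as in [24], and the angle estimate of Helson and Szegő [23].

**Theorem 3.3** *Let $S$ be a nonempty set of positive integers. Suppose that $\inf_{m\in S}|1-\zeta^m|>0$ for some $\zeta\in\mathbb T$. Then there is an operator with $\operatorname{Re}T^m\le I$ for all $m\in S$ that is not similar to a contraction.*

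*Proof* Choose $0<\delta\le1$ with $\operatorname{Re}\zeta^m\le1-\delta$ on $S$. Choose $\alpha>0$ with $\kappa:=\pi\alpha/2\le2\sqrt\delta/3$. We work in $L^2(\mathbb T,W)$, where $W=|1-z|^{-\alpha}$.

**Step 1** Construct $T$ and verify the inequalities.

The function $h=(1-z)^{-\alpha}$ belongs to $H^1$, and $|W-h|\le\kappa W$. If $f,g$ are trigonometric polynomials with frequencies $\ge n$ and $<n$, respectively, then $\int f\bar gh=0$. Hence $|\langle f,g\rangle|\le\kappa\|f\|\|g\|$ in the weighted space.

Thus the projections $P_n:f+g\mapsto f$ are uniformly bounded. For $m\in S$,

$$\|f+g\|^2-\operatorname{Re}\big(\zeta^m\langle f,f+g\rangle\big)\ge\delta\|f\|^2+\|g\|^2-3\kappa\|f\|\|g\|\ge0.$$

So $\operatorname{Re}(\zeta^mP_n)\le I$. Put $\lambda_n=1-2^{-n}$ and $R=\sum_{n\ge1}(\lambda_n-\lambda_{n-1})P_n$. Then $R^m=\sum_{n\ge1}(\lambda_n^m-\lambda_{n-1}^m)P_n$ is a convex combination of the $P_n$. Therefore $T=\zeta R$ satisfies the required inequalities.

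**Step 2** Show that $R$ is not similar to a contraction.

Suppose that it is a contraction for an equivalent inner product $(\cdot,\cdot)$. We have $Rz^n=\lambda_nz^n$ for $n\ge1$. The Cauchy–Schwarz inequality for the nonnegative form $(x,y)-(Rx,Ry)$ gives $(z^n,z^l)=O(2^{-|n-l|/2})$. Hence $\|z+\dots+z^N\|^2=O(N)$. But the arc $|1-z|\le1/N$ alone contributes at least a constant times $N^{1+\alpha}$ to this squared norm. □

For families invariant under rotation of $u$, Theorems 3.1 and 3.2 give an exact criterion.

**Corollary 3.4** *Let $S$ be any nonempty set of positive integers, and let $k_m\ge1$ for $m\in S$. The conditions $w(T^m)\le k_m$, $m\in S$, force similarity if and only if*

$$\sum_{n\ge1}\ \inf_{m\in S}\Big(\frac{k_m-1}m+\frac m{n^2}\Big)<\infty.$$

*Proof* Take all triples $(m,u,k_m)$ with $m\in S$ and $u\in\mathbb T$. Then $b_n$ is constant and equals the displayed infimum. □

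For commuting affine mappings covered by Theorem 3.1, one can drop both the powers and the projection from the sequential scheme (3.1) of [5]. The limit is not asserted to be the nearest fixed point.

**Corollary 3.5** *Let $\Phi_1,\dots,\Phi_N$ be commuting continuous affine mappings of $H$ with a common fixed point. Suppose that each linear part $T_i$ satisfies a family of constraints as in Theorem 3.1. Put $M_i=(I+\Phi_i)/2$. Then, for every $x_0$, the sequence $x_{n+1}=M_N\cdots M_1x_n$ converges strongly to a common fixed point, and $\|x_n-\Phi_ix_n\|=O(n^{-1/2})$ for each $i$.*

*Proof* Translate the common fixed point to $0$. Theorem 3.1 and Lemma 2.2 give $\|M_i^n\|=O(1)$ and $\|(I-T_i)M_i^n\|=O(n^{-1/2})$. Also, $H$ is the direct sum of $\ker(I-T_i)$ and $\overline{\operatorname{ran}}(I-T_i)$. Hence each $M_i^n$ converges strongly. Both assertions follow from $x_n=M_N^n\cdots M_1^nx_0$. □

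## 4 Sets of exponents and rates of decay

In this section all constraints have $u=1$. We write $e(\theta)=e^{2\pi i\theta}$, and $\|\theta\|_{\mathbb Z}$ denotes the distance to the nearest integer. Then

$$8\|m\theta\|_{\mathbb Z}^2\le1-\operatorname{Re}e(m\theta)\le20\|m\theta\|_{\mathbb Z}^2.\tag{4.1}$$

Constants may now depend on the set of exponents and on $(k_m)$, but never on $\theta$.

**Definition 4.1** A *polynomial set* consists of the positive values $P(t)$, $t=1,2,\dots$, of a nonconstant $P\in\mathbb Z[t]$ with positive leading coefficient. A *shifted prime set* consists of the positive numbers $p+a$, where $p$ is prime and $a\in\mathbb Z$ is fixed. A set $S$ is *divisible* if every positive integer divides some element of $S$.

A polynomial set is divisible exactly when $P$ has a root modulo every positive integer. A shifted prime set is divisible exactly when $a=\pm1$. Indeed, Dirichlet's theorem applies to $a=\pm1$, the modulus $4$ excludes $a=0$, and the modulus $3|a|$ excludes $|a|\ge2$.

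We use three classical estimates.

- **Weyl's inequality** [25, Section 4]. Let a real polynomial $g$ have degree $d\ge1$ and leading coefficient $\alpha$. Suppose that the mean of $e(g(t))$ over $L$ consecutive integers has modulus at least $\delta$, where $0<\delta<1/2$. Then $\|q\alpha\|_{\mathbb Z}\le\delta^{-C_d}L^{-d}$ for some $1\le q\le\delta^{-C_d}$.
- **Vinogradov's estimate** [26, Chapter 25]. If $(b,q)=1$ and $|\alpha-b/q|\le q^{-2}$, then the von Mangoldt function satisfies
$$\sum_{n\le x}\Lambda(n)e(n\alpha)=O\big((xq^{-1/2}+x^{4/5}+(xq)^{1/2})\log^4x\big).$$
- **The Siegel–Walfisz theorem** [26, Chapter 22]. For fixed $A,A'>0$, uniformly for $q\le(\log x)^A$ and $(b,q)=1$,
$$\sum_{p\le x,\ p\equiv b\ (\mathrm{mod}\ q)}\log p=\frac x{\phi(q)}+O\big(x(\log x)^{-A'}\big).$$

**Lemma 4.1** *Let $S$ be a divisible polynomial set or a divisible shifted prime set. For every $A>0$ there is $B>0$ such that the following hold for all large $x$.*

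(a) *For each positive integer $q\le(\log x)^A$, the interval $[x,x+x(\log x)^{-A}]$ contains an element of $S$ divisible by $q$.*

(b) *For each real $\theta$, either some $m\in S\cap[x,2x]$ has $\|m\theta\|_{\mathbb Z}\le(\log x)^{-A}$, or some fraction $b/q$ satisfies $1\le q\le(\log x)^B$ and $|\theta-b/q|\le(\log x)^B/x$.*

*Proof* (a) For primes, use the Siegel–Walfisz theorem. For a polynomial of degree $d$, restrict $t$ to the residue class of a root modulo $q$. Consecutive values near $x$ then differ by $O(qx^{1-1/d})$.

(b) Suppose that the first alternative fails, and put $L=\lceil(\log x)^{2A}\rceil$. The Fejér kernel $\sum_{|h|<L}(1-|h|/L)e(ht)$ is at most $1/4$ at every $t=m\theta$ with $m\in S\cap[x,2x]$. So, for any probability weights on this set, there is $1\le h<L$ for which the mean of $e(hm\theta)$ has modulus at least $1/(4L)$.

For a polynomial set, use equal weights. The corresponding values of $t$ fill an interval of length comparable to $x^{1/d}$, and Weyl's inequality gives the second alternative.

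For primes, use weights proportional to $\log p$. By Dirichlet's approximation theorem, there is a reduced fraction with $q\le x(\log x)^{-B'}$ and $|h\theta-b/q|\le(\log x)^{B'}/(qx)$. If $B'$ is large in terms of $A$, Vinogradov's estimate rules out $q>(\log x)^{B'}$. Divide by $h$. □

**Theorem 4.1** *Let $S$ be a polynomial set or a shifted prime set, and let $k_1\ge k_2\ge\dots\ge1$. The inequalities $\operatorname{Re}T^m\le k_mI$, $m\in S$, force similarity if and only if $S$ is divisible and*

$$\sum_{n\ge1}\frac{\sqrt{k_n-1}}n<\infty.\tag{4.2}$$

*Proof*

**Step 1** Show that both conditions are necessary.

If $q$ divides no element of $S$, apply Theorem 3.3 with $\zeta=e(1/q)$. Next, separating $m\le n$ from $m>n$ in (1.2) gives $b_n\ge\min(2\sqrt{k_n-1},1)/n$. If (4.2) fails, Theorem 3.2 therefore applies.

Assume from now on that both conditions hold. Put

$$\gamma_i=\max\Big(i^{-2},\sqrt{k_{\lceil2^{i/2}\rceil}-1}\Big).$$

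This sequence is nonincreasing and summable, so $\gamma_i=O(1/i)$. Fix a real number $\theta$ and let $\zeta=e(\theta)$.

**Step 2** Estimate $2^ib_{2^i}(\zeta)$ for large $i$.

Write $n=2^i$ and $\gamma=\gamma_i\le1$. By (4.1), every $m\in S$ with $m\ge\sqrt n$ gives

$$nb_n(\zeta)\le\frac nm\big(\gamma^2+20\|m\theta\|_{\mathbb Z}^2\big)+\frac mn.\tag{4.3}$$

Apply Lemma 4.1(b) with $A=3$ and $x=\gamma n$. In the first alternative, (4.3) gives $nb_n(\zeta)\le C\gamma$.

Otherwise call $i$ *exceptional*. There is then a rational number $r_i$ with denominator $q\le i^B$ such that

$$\sigma=\sigma_i:=|\theta-r_i|\le i^{B+2}2^{-i}.\tag{4.4}$$

For multiples $m$ of $q$ we have $\|m\theta\|_{\mathbb Z}=\|m\sigma\|_{\mathbb Z}$. We apply Lemma 4.1(a), with $A=B+5$, at two values of $x$. Both lie between $ni^{-B-5}$ and $2n$.

First take $x=\gamma n/(1+n\sigma)$. The resulting $m$ satisfies $\|m\theta\|_{\mathbb Z}\le2\gamma$, so $nb_n(\zeta)\le C\gamma(1+n\sigma)$.

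If $n\sigma\ge1$, also take for $x$ the least integer multiple of $1/\sigma$ that is at least $\gamma n$. Now $\|m\theta\|_{\mathbb Z}\le\sigma x(\log x)^{-B-5}\le\gamma$, so $nb_n(\zeta)\le C\gamma+C/(n\sigma)$.

Together, these estimates show that an exceptional index satisfies

$$2^ib_{2^i}(\zeta)\le C\gamma_i+C\rho_i,\qquad\rho_i=\min\big(\gamma_i2^i\sigma_i,\ (2^i\sigma_i)^{-1}\big),$$

where $\rho_i=0$ if $\sigma_i=0$.

**Step 3** Show that $\sum_nb_n$ converges uniformly.

Let $i_0$ be large, and group the exceptional indices $i\ge i_0$ according to the value of $r_i$. Within a group, $\sigma_i$ is constant. If the first index of the group is $i$, summing two geometric series shows that the numbers $\rho_l$ in that group total at most $4\sqrt{\gamma_i}$.

If $i<i'$ are the first indices of two different groups, then (4.4) gives

$$(ii')^{-B}\le|r_i-r_{i'}|\le2i^{B+2}2^{-i}.$$

For large $i_0$ this forces $i'\ge2i$. Since $\gamma_i=O(1/i)$, we conclude that

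$$\sum_{n\ge2^{i_0}}b_n(\zeta)\le\sum_{i\ge i_0}2^ib_{2^i}(\zeta)\le C\sum_{i\ge i_0}\gamma_i+Ci_0^{-1/2}.$$

The right side is independent of $\zeta$ and tends to zero. Theorem 3.1 completes the proof. □

We finally ask how few powers can suffice.

**Theorem 4.2** *For a nonempty set $S$ of positive integers, let $s(N)$ be the number of its elements not exceeding $N$. Consider the inequalities $\operatorname{Re}T^m\le I$, $m\in S$.*

(a) *If they force similarity, then $s(N)/\log^2N\to\infty$.*

(b) *There is a set $S$ with $s(N)=O(\log^2N(\log\log N)^3)$ for which they force similarity.*

*Proof*

**Step 1** Show (a).

Otherwise there is $C_0\ge1$ such that $s(4^L)\le C_0L^2$ for infinitely many integers $L$. For such an $L$, put $\gamma=1/(16C_0L)$.

If $2^ib_{2^i}(\zeta)<\gamma$, then some $m\in S$ satisfies $m<\gamma2^i$ and $1-\operatorname{Re}\zeta^m<\gamma m2^{-i}$. By (4.1), the last inequality holds on a set of measure at most $\sqrt{\gamma m2^{-i}}$. Hence

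$$\sum_{L\le i<2L}\big|\{2^ib_{2^i}<\gamma\}\big|\le\sum_{m\in S,\ m\le4^L}\ \sum_{i:\,2^i>m/\gamma}\sqrt{\gamma m2^{-i}}\le4\gamma\,s(4^L)\le\frac L4.$$

By Markov's inequality, on a set of measure at least $1/2$ we have $2^ib_{2^i}\ge\gamma$ for at least half of these indices. On that set,

$$\sum_{L\le i<2L}2^ib_{2^i}\ge\frac1{32C_0}.$$

The points lying in infinitely many such sets have measure at least $1/2$, and $\sum_nb_n$ diverges at each of them. This contradicts Theorem 3.2.

**Step 2** Show that for every integer $R\ge2$ there is a set of integers $J_R\subset[1,2R^2]$, with $O(R\log R)$ elements, such that

$$\min_{j\in J_R}\frac{\|j\theta\|_{\mathbb Z}^2}j\le\frac{16}{R^4}\qquad(\theta\in\mathbb R).\tag{4.5}$$

Let $J$ be the set of integers in $(R^2,2R^2]$. For $\theta'\in R^{-3}\mathbb Z/\mathbb Z$, put $J(\theta')=\{j\in J:\|j\theta'\|_{\mathbb Z}\le3/R\}$.

A sample of $\lceil8R\log R\rceil$ independent uniform elements of $J$ misses a given subset of density at least $1/(2R)$ with probability at most $R^{-4}$. There are only $R^3$ sets $J(\theta')$. Thus some sample meets all those of density at least $1/(2R)$. Let $J_R$ consist of this sample together with $1,\dots,R$.

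Given $\theta$, choose a reduced fraction with $q\le R^2$ and $|\theta-b/q|\le1/(qR^2)$. If $q\le R$, then $j=q$ proves (4.5).

Suppose that $q>R$. As $j$ runs through $q$ consecutive integers, the points $j\theta$ lie within $1/q$ of the distinct points of a translate of $q^{-1}\mathbb Z/\mathbb Z$. At least $q/R$ of them therefore satisfy $\|j\theta\|_{\mathbb Z}\le2/R$. Such integers have density at least $1/(2R)$ in $J$. They belong to $J(\theta')$, where $\theta'$ is a grid point nearest to $\theta$. So the sample contains an integer $j>R^2$ with $\|j\theta\|_{\mathbb Z}\le4/R$. This proves (4.5).

**Step 3** Show (b).

For large $i$, put $R_i=\lceil i\log^2i\rceil$ and $D_i=\lceil2^iR_i^{-3}\rceil$. Let $S$ be the union of the sets $D_iJ_{R_i}$. Applying (4.5) to $D_i\theta$, we obtain

$$2^ib_{2^i}(e(\theta))\le\frac{320\cdot2^i}{D_iR_i^4}+\frac{2R_i^2D_i}{2^i}\le\frac C{R_i}.$$

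Since $\sum_i1/R_i<\infty$, Theorem 3.1 applies. Only indices $i\le C\log N$ contribute elements up to $N$, and each contributes $O(i\log^3i)$ of them. This gives the stated bound for $s(N)$. □

## 5 Conclusions

For bounded linear operators, a family of one-sided bounds on powers forces similarity to a contraction when the series $\sum_nb_n$ converges uniformly. It cannot do so unless the series converges almost everywhere. Together with the obstruction at a single point, this gives exact answers for numerical radius bounds $k_m\ge1$, and for polynomial and shifted prime exponents with nonincreasing constants. For $k_m=1$, it shows that $2$ is the critical power of $\log N$ for the number of exponents up to $N$.

An exact criterion for every family of constraints is not obtained here. The factor $(\log\log N)^3$ in Theorem 4.2 is not claimed to be optimal, and no assertion is made about mappings that are not affine.
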